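# Policy Gradient with Behavioural Cloning for LQR: Global Convergence and an Order-Sharp Threshold on Expert Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert demonstrations are often added to online reinforcement learning (RL) through a behavioural cloning (BC) penalty. For the linear quadratic regulator (LQR), the existing convergence guarantee for this objective requires a convex set of stabilising gains around the initial sublevel set, and a penalty strong enough to make the loss convex there. Such a set need not exist. In this paper, we replace both requirements by conditions that do not involve the initial gain. We use a Lyapunov inequality satisfied by demonstrations recorded on the system itself. Under an explicit condition on the regularisation weight and the quality of the expert, the loss is gradient dominant on the entire stabilising set. Exact policy gradient updates then remain stabilising and converge linearly from every stabilising gain. The condition holds for every weight when the expert's excess cost is below a threshold, and this threshold is sharp up to an absolute constant. Without the condition, the updates still reach the expert's performance level at a linear rate.

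## 1. Introduction

Policy gradient methods solve the LQR problem because its cost, although non-convex, is gradient dominant (Fazel et al., 2018). A BC penalty on a linear policy is a convex quadratic. However, the sum of a gradient dominant function and a convex function can have several local minima, so adding demonstrations may destroy global convergence.

Manna, Naha and Adib Yaghmaie (2025) study this sum in their Expert-Driven Online RL (EDORL) method. Their Theorems 1 and 2 give gradient dominance and linear convergence under two requirements. A neighbourhood of the initial sublevel set must lie in a compact convex set of stabilising gains, and the curvature of the penalty must exceed the worst negative curvature of the LQR cost on that set. The guarantee is therefore confined to regions where the loss is strongly convex. As Section 6 shows, the first requirement can fail for every weight, even with an optimal expert.

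In this paper, we ask when the same updates converge from *every* stabilising gain. The answer depends on where the demonstrations come from. If they are recorded on the system, the BC gradient and the policy gradient are aligned, in the natural gradient metric, at every policy that is worse than the expert. We make three contributions.

1. We prove gradient dominance on the whole stabilising set, with explicit constants and no convexity assumption (Theorem 1). Stability and linear convergence follow for every stabilising initial gain (Theorem 2). A good expert allows every weight, and an arbitrary expert allows every weight outside an explicit interval.
2. With no restriction on the weight or on expert quality, we show that the expert's performance level is reached at a linear rate, and that no stationary point is worse than this level (Theorem 3).
3. We show that the thresholds on expert quality and on large weights are sharp up to absolute constants (Theorem 4). We also show that the assumption on the data cannot be dropped (Proposition 2).

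Section 2 discusses earlier work, and Sections 3 and 4 describe the setting. Section 5 states the guarantees, Section 6 gives the counterexamples, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

Gradient dominance of the unregularised LQR cost is due to Fazel et al. (2018), with a refined constant in Bu et al. (2019). Hu et al. (2023) survey the area, including the coercivity argument that we use for stability. Manna et al. (2025) is the closest work, and we keep their loss and their updates.

**Regularised LQR.** Gravell et al. (2019) point out that convex regularisers need not preserve gradient dominance. Aravind et al. (2024) establish gradient dominance of the Moreau envelope of the LQR cost. That result concerns the minimum value of a penalised problem as a function of its anchor, whereas we study the penalised problem itself. For an average of LQR costs, Fujinami et al. (2025) obtain gradient dominance at points of small gradient by bounding a covariance remainder in both directions. The last step of our proof of Theorem 1 follows this pattern.

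**Imitation and policy gradients.** Cheng et al. (2018) analyse an imitation phase followed by a policy gradient phase. Our alignment lemma rests on the performance difference lemma (Kakade and Langford, 2002). It is related to the potential argument for natural policy gradient (Agarwal et al., 2021), and a covariance-weighted distance plays a similar role for LQR flows in Cui et al. (2024). In those analyses the distance to a comparator is a proof device, while here it is part of the loss. The observation that stationary second moments certify the stability of a fitted linear gain appears in Cohen et al. (2018).

## 3. Preliminaries

### 3.1 Notation

For $\Sigma\succ0$, we write $\langle X,Y\rangle_\Sigma=\operatorname{Tr}(X\Sigma Y^\top)$ and $\|X\|_\Sigma^2=\langle X,X\rangle_\Sigma$. The Frobenius norm, spectral norm and spectral radius are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\rho(\cdot)$. Time is indexed by $k$ and policy updates by $t$.

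### 3.2 LQR Problem

The system and the policy are
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Kx_k+z_k,$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $w_k\sim\mathcal N(0,W_w)$, $z_k\sim\mathcal N(0,W_z)$ are independent white noises. The stage cost is $\frac12x^\top R_xx+\frac12u^\top R_uu$. Let $F_K=A+BK$ and $\mathcal K=\{K:\rho(F_K)<1\}$.

**Assumption 1 (LQR regularity).** $\mathcal K\neq\varnothing$, $R_x\succ0$, $R_u\succ0$ and $\Omega:=BW_zB^\top+W_w\succ0$.

For $K\in\mathcal K$, define
$$\Sigma_K=F_K\Sigma_KF_K^\top+\Omega,\qquad P_K=R_x+K^\top R_uK+F_K^\top P_KF_K,$$
$$E_K=R_uK+B^\top P_KF_K,\qquad S_K=R_u+B^\top P_KB.$$
Up to an additive constant, the average cost is
$$J(K)=\tfrac12\operatorname{Tr}(P_K\Omega)=\tfrac12\operatorname{Tr}\big((R_x+K^\top R_uK)\Sigma_K\big),$$
and $\nabla J(K)=E_K\Sigma_K$. The Riccati gain $K_*\in\mathcal K$ satisfies $E_{K_*}=0$. A subscript $*$ denotes evaluation at $K_*$. We use the constants
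$$r=\lambda_{\min}(S_*),\qquad \omega=\lambda_{\min}(\Omega),\qquad \beta=\|\Omega^{-1/2}B\|_2,\qquad \tau_K=\lambda_{\max}(\Omega^{-1}\Sigma_K).$$
The number $\tau_K$ is an effective horizon of the closed loop. Since $\Sigma_K\succeq\Omega$ and $\operatorname{Tr}(R_x\Sigma_K)\le2J(K)$,
$$1\le\tau_K\le 2J(K)/\lambda_{\min}(R_x\Omega).\tag{1}$$

## 4. Policy Loss and Expert Data

### 4.1 Problem Setup

Let $\mathcal D_e$ be a fixed expert dataset and $\pi_b(x,z)$ a fixed behaviour policy fitted to it. With $x\sim\mathcal D_e$ and an independent $z\sim\mathcal N(0,W_z)$, the BC penalty is $\mathcal R(K)=\mathbb E\|Kx+z-\pi_b(x,z)\|_2^2$.

**Assumption 2 (Data coverage).** $G:=\mathbb E[xx^\top]\succ0$ and $\mathbb E\|\pi_b(x,z)\|_2^2<\infty$.

Let $K_e=\mathbb E[\pi_b(x,z)x^\top]G^{-1}$ be the best linear fit to $\pi_b$. Then $\mathcal R(K)-\|K-K_e\|_G^2$ is constant. Dropping constants, the EDORL loss with weight $\alpha\ge0$ and its updates are
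$$l(K)=J(K)+\frac\alpha2\|K-K_e\|_G^2,\qquad K^{t+1}=K^t-\eta\nabla l(K^t).\tag{2}$$
For every $\alpha\ge0$, the loss is analytic on the open set $\mathcal K$, and its sublevel sets $\mathcal K_\gamma=\{K\in\mathcal K:l(K)\le\gamma\}$ are compact (Manna et al., 2025, Lemma 1 and Section 5.3).

### 4.2 Expert Data Assumptions

Assumptions 1 and 2 are those of Manna et al. (2025). In place of their convex working region, we make an assumption on the data.

**Assumption 3 (Closed-loop data).** $\Omega_e:=G-F_{K_e}GF_{K_e}^\top\succ0$.

The data enter our conditions through two numbers,
$$\kappa=\lambda_{\min}(\Omega^{-1}\Omega_e),\qquad \varepsilon=\tfrac12\operatorname{Tr}\big(S_*(K_e-K_*)G(K_e-K_*)^\top\big).$$
If the states follow the stationary distribution of a linear expert, so that $G=\Sigma_{K_e}$, then $\kappa=1$ and $\varepsilon=J(K_e)-J_*$ (see (10) below). Assumption 3 also holds with high probability for a long finite trajectory, provided that $\pi_b$ fits it well. The expert may be nonlinear or history dependent.

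**Proposition 1 (Recorded trajectories).** Let Assumption 1 hold with $W_w\succ0$. Let $\mathcal D_e=\{(x_k,u_k)\}_{k=0}^{N-1}$ be a trajectory in which $w_k$ is independent of $(x_0,u_0,\dots,x_k,u_k)$, and suppose that $\mathbb E[x_k^\top W_w^{-1}x_k]\le\chi$ for $k\le N$. With probability at least $1-68n\chi/N$, we have $G\succ0$ and
$$\kappa\ge\tfrac12\lambda_{\min}(\Omega^{-1}W_w)-2\beta\xi\sqrt{\lambda_{\max}(\Omega^{-1}G)}-\beta^2\xi^2 .$$
Here $\xi=\|K_e-K_{\rm ls}\|_G$, and $K_{\rm ls}$ is the least-squares gain of the recorded actions.

*Proof.* See Appendix B.

## 5. Theoretical Analysis

### 5.1 Alignment of the Two Gradients

Put $D_K=\alpha(K-K_e)G\Sigma_K^{-1}$ and $\nu_K=\|E_K+D_K\|_{\Sigma_K}$. The matrices $E_K$ and $D_K$ are the natural gradients of the two terms of the loss, and
$$\nabla l(K)=(E_K+D_K)\Sigma_K,\qquad \|\nabla l(K)\|_F^2\ge\omega\nu_K^2.\tag{3}$$
The next lemma limits how far they can cancel.

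**Lemma 1 (Alignment).** Under Assumptions 1–3, every $K\in\mathcal K$ satisfies
$$\nu_K^2+2\alpha\varepsilon\ge\|E_K\|_{\Sigma_K}^2+\|D_K\|_{\Sigma_K}^2+\alpha r\|K-K_e\|_G^2+2\alpha\kappa\,(J(K)-J_*),\tag{4}$$
and consequently
$$\nu_K^2+2\alpha\varepsilon\ge2\Big(\alpha\kappa+\frac r{\tau_*}\Big)(J(K)-J_*)+\Big(r+\frac{\alpha\kappa}{\tau_K}\Big)\alpha\|K-K_e\|_G^2.\tag{5}$$

*Proof.* See Appendix C.

### 5.2 Convergence Analysis

Define
$$\tau=\max\{\tau_K: K\in\mathcal K,\ J(K)\le J_*+2\varepsilon/\kappa\},\qquad \mu_K=\omega\min\Big\{r+\frac{\alpha\kappa}{\tau_K},\ \alpha\kappa+\frac r{\tau_*}\Big\}.$$
By (1), $\tau\le2(J_*+2\varepsilon/\kappa)/\lambda_{\min}(R_x\Omega)$. Note that $\tau$ depends on neither $\alpha$ nor the initial gain.

**Theorem 1 (Global gradient dominance).** Let Assumptions 1–3 hold, and suppose that
$$r+\alpha\kappa\ \ge\ 16\,\beta\sqrt{\alpha\tau\varepsilon}.\tag{6}$$
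Then $l$ has exactly one stationary point $K_\alpha^*$ in $\mathcal K$, which is its global minimiser. For every $K\in\mathcal K$,
$$l(K)-l(K_\alpha^*)\le\frac{6\|\nabla l(K)\|_F^2}{\mu_K}\le\frac{6\|\nabla l(K)\|_F^2}{\omega\min\{r,\ \alpha\kappa+r/\tau_*\}}.\tag{7}$$

**Corollary 1 (Admissible weights).** Under Assumptions 1–3, condition (6) holds in each of the following cases:

- (a) $100\beta^2\tau_*\varepsilon\le\kappa r$, with any $\alpha\ge0$;
- (b) $\alpha\ge256\beta^2\tau\varepsilon/\kappa^2$;
- (c) $256\,\alpha\beta^2\tau\varepsilon\le r^2$.

*Proof.* See Appendix D for both results.

Fix any $K^0\in\mathcal K$ and put $\gamma_0=l(K^0)$. Let $L>0$ satisfy $\nabla^2l\preceq LI$ on $\mathcal K_{\gamma_0}$. Appendix E shows that one valid choice is
$$L=5\big(\|R_u\|_2+2\beta^2\gamma_0\big)\tau_0^2\|\Omega\|_2+\alpha\|G\|_2,\qquad \tau_0=2\gamma_0/\lambda_{\min}(R_x\Omega).\tag{8}$$
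Under Assumption 3, let $\mu=\min_{K\in\mathcal K_{\gamma_0}}\mu_K$.

**Theorem 2 (Stability and global linear convergence).** Let Assumptions 1 and 2 hold, and let $0<\eta\le1/L$. For all $t\ge0$, the updates (2) have the following properties.

- (i) The whole segment from $K^t$ to $K^{t+1}$ is stabilising and has loss at most $l(K^t)$. Moreover, $l(K^{t+1})\le l(K^t)-\frac\eta2\|\nabla l(K^t)\|_F^2$.
- (ii) If Assumption 3 and condition (6) also hold, then
$$\frac{\mu}{24}\|K^t-K_\alpha^*\|_F^2\le l(K^t)-l(K_\alpha^*)\le e^{-\eta\mu t/12}\big(\gamma_0-l(K_\alpha^*)\big).$$

*Proof.* See Appendix E.

The next result does not need condition (6). Put $J_e=J_*+\varepsilon/\kappa$, which equals the expert's cost $J(K_e)$ when $G=\Sigma_{K_e}$.

**Theorem 3 (Reaching the expert level).** Let Assumptions 1–3 hold, with any $\alpha\ge0$ and $0<\eta\le1/L$. Then
$$\min_{0\le i\le t}J(K^i)\le J_e+e^{-\eta\mu t}\gamma_0.$$
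Every accumulation point of the iterates is stationary, and every stationary point $K$ of $l$ satisfies
$$J(K)-J_*\le\frac{\alpha\kappa}{\alpha\kappa+2r/\tau_*}\,(J_e-J_*).$$

*Proof.* See Appendix F.

**Remark 1 (Role of the weight).** At $\alpha=0$ we have $\mu_K=\omega r/\tau_*$, which contains the usual distribution mismatch factor. Once $\alpha\kappa\ge r$, we have $\mu_K\ge\omega r$, so the demonstrations remove this factor from the gradient dominance constant. Assumption 3 also makes $K_e$ stabilising. For $K^0=K_e$, the level $\gamma_0$ does not depend on $\alpha$, and $\mu\ge\omega(r+\alpha\kappa)/\tau_0$. With (8), the ratio $\mu/L$ is then bounded below uniformly in $\alpha$.

**Remark 2 (Comparison with the earlier guarantee).** The hypotheses of Manna et al. (2025) do not imply Assumption 3. However, the proof of Theorem 2(ii) uses only uniqueness of the minimiser and gradient dominance on $\mathcal K_{\gamma_0}$. It therefore also applies under their hypotheses, with their constant, and makes their second step-size restriction unnecessary. Their cost-gap bound $\frac\alpha2\mathcal R(K_*)$ concerns the global minimiser and grows linearly in $\alpha$. The bound in Theorem 3 covers every stationary point and stays bounded.

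## 6. Examples

The examples in this section are analytical. Any pair $(G,K_e)$ with $G\succ0$ is realised by a finite dataset and the policy $\pi_b(x,z)=K_ex+z$.

We say that $l$ has a *trap* if it has a non-global local minimiser and a non-empty open set of stabilising initial gains from which $\inf_t l(K^t)>\min_{\mathcal K}l$, for every step size allowed in Theorem 2.

### 6.1 Sharpness of the Thresholds

**Theorem 4 (Sharpness).** For all $\alpha>0$, $\beta>0$ and $s\ge20$, there is an instance with $n=m=2$ that satisfies Assumptions 1–3, has
$$G=\Sigma_{K_e},\qquad r=\alpha,\qquad \tau_*=s,\qquad \tau\le147s,\qquad \beta^2\tau_*\varepsilon\le9r,$$
and whose loss has a trap.

*Proof.* See Appendix G.

Thus the constant $100$ in Corollary 1(a) cannot be replaced by $1/9$, and the constant $256$ in Corollary 1(b) cannot be replaced by $1/1323$. For stationary data, the largest expert error that guarantees global convergence at every weight is of order $r/(\beta^2\tau_*)$.

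### 6.2 The Working Region and the Data Assumption

**Proposition 2.** There are a system with $n=3$, $m=1$ satisfying Assumption 1 and a gain $\bar K\in\mathcal K$ with the following properties for the optimal expert $K_e=K_*$.

- (i) Let $G=\Sigma_*$ and $K^0=\bar K$. For every $\alpha\ge0$, Theorems 1 and 2 apply, but no convex subset of $\mathcal K$ contains $\mathcal K_{\gamma_0}$.
- (ii) For another $G\succ0$, the loss has a trap for all sufficiently large $\alpha$.

*Proof.* See Appendix G.

By part (ii), data coverage, an optimal expert and a large weight are together not enough for global convergence.

## 7. Conclusion

We have shown that closed-loop demonstrations make the BC-regularised LQR loss gradient dominant on the whole stabilising set, under an explicit condition on the weight and the expert. This gives stable and linearly convergent exact updates from any stabilising gain. The thresholds on expert quality and on large weights are sharp up to absolute constants. We do not claim sharpness of the small-weight condition in Corollary 1(c). The best constants, and the analysis of sampled gradients with a learned critic, are left for future work.

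## Appendix A. Cost and Covariance Identities

The identities and bounds (9)–(11) are standard (Fazel et al., 2018; Bu et al., 2019), and we derive them for completeness. For $K\in\mathcal K$ and any $K'=K+V$, expanding and using the equation for $P_K$ gives
$$R_x+K'^\top R_uK'+F_{K'}^\top P_KF_{K'}-P_K=V^\top E_K+E_K^\top V+V^\top S_KV.\tag{9}$$
If $K'\in\mathcal K$, taking the trace against $\Sigma_{K'}$ yields
$$J(K')-J(K)=\langle E_K,V\rangle_{\Sigma_{K'}}+\tfrac12\operatorname{Tr}(S_KV\Sigma_{K'}V^\top).\tag{10}$$
Identity (9) based at $K_*$ shows that $(P_K-P_*)-F_K^\top(P_K-P_*)F_K\succeq0$. Hence $P_K\succeq P_*$ and $S_K\succeq rI$. Using (10) between $K$ and $K_*$ in both directions, and completing the square for the upper bound,
$$\frac r2\|K-K_*\|_{\Sigma_K}^2\le J(K)-J_*\le\frac1{2r}\|E_K\|_{\Sigma_*}^2\le\frac{\tau_*}{2r}\|E_K\|_{\Sigma_K}^2.\tag{11}$$
The last step uses $\Sigma_*\preceq\tau_*\Omega\preceq\tau_*\Sigma_K$.

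For $K_1,K_2\in\mathcal K$, a subscript $i$ denotes evaluation at $K_i$. Define
$$T_{ij}[V]=\sum_{k\ge0}F_i^kBV\Sigma_j(F_j^\top)^{k+1}.$$

**Lemma 2 (Covariance perturbation).** For all $X,Y,V\in\mathbb R^{m\times n}$ and $i,j\in\{1,2\}$,
$$|\operatorname{Tr}(XT_{ij}[V]Y^\top)|\le\beta\sqrt{\tau_j}\,\|X\|_{\Sigma_i}\|V\|_{\Sigma_j}\|Y\|_{\Sigma_j}.\tag{12}$$
For $V=K_2-K_1$,
$$\Sigma_2-\Sigma_1=T_{12}[V]+T_{21}[V]^\top.\tag{13}$$

*Proof.* The $k$th term of the trace in (12) has absolute value at most
$$\|XF_i^kB\|_F\,\|V\|_{\Sigma_j}\,\|YF_j^{k+1}\|_{\Sigma_j}.$$
We have $BB^\top\preceq\beta^2\Omega$, $\Sigma_j\preceq\tau_j\Omega$ and $\Sigma_i=\sum_kF_i^k\Omega(F_i^\top)^k$. Therefore
$$\sum_k\|XF_i^kB\|_F^2\le\beta^2\|X\|_{\Sigma_i}^2,\qquad\sum_k\|YF_j^{k+1}\|_{\Sigma_j}^2\le\tau_j\|Y\|_{\Sigma_j}^2,$$
and the Cauchy–Schwarz inequality gives (12). Subtracting the two covariance equations and using $F_2-F_1=BV$ gives
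$$\Sigma_2-\Sigma_1=F_1(\Sigma_2-\Sigma_1)F_2^\top+BV\Sigma_2F_2^\top+F_1\Sigma_1V^\top B^\top.$$
Iterating this identity proves (13). ∎

## Appendix B. Proof of Proposition 1

The quantities in the bound on $\kappa$ are invariant under a change of state coordinates, so we may take $W_w=I$. Put
$$y_k=Ax_k+Bu_k,\qquad Z_k=y_kw_k^\top+w_ky_k^\top+w_kw_k^\top-I.$$
Since $x_{k+1}=y_k+w_k$,
$$G\succeq\frac1N\sum_{k<N}y_ky_k^\top+I+\frac1N\sum_{k<N}Z_k-\frac1Nx_Nx_N^\top.$$
The $Z_k$ are martingale differences. Since $\mathbb E\|y_k\|_2^2+n\le\chi$,
$$\mathbb E\|Z_k\|_F^2=2(n+1)\mathbb E\|y_k\|_2^2+n(n+1)\le4n\chi.$$
By Markov's inequality, the event $\|\frac1N\sum_kZ_k\|_F>\frac14$ has probability at most $64n\chi/N$. The event $\|x_N\|_2^2>N/4$ has probability at most $4\chi/N$. Outside these two events, $G\succeq\frac1N\sum_ky_ky_k^\top+\frac12I\succ0$.

The least-squares residuals satisfy $\sum_k(u_k-K_{\rm ls}x_k)x_k^\top=0$. Hence $\frac1N\sum_ky_ky_k^\top\succeq F_{K_{\rm ls}}GF_{K_{\rm ls}}^\top$, and so
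$$G-F_{K_{\rm ls}}GF_{K_{\rm ls}}^\top\succeq\tfrac12W_w.$$
In particular, $\|\Omega^{-1/2}F_{K_{\rm ls}}G^{1/2}\|_2^2\le\lambda_{\max}(\Omega^{-1}G)$. We also have $\|\Omega^{-1/2}B(K_e-K_{\rm ls})G^{1/2}\|_2\le\beta\xi$. Substituting $F_{K_e}=F_{K_{\rm ls}}+B(K_e-K_{\rm ls})$ into $\Omega^{-1/2}\Omega_e\Omega^{-1/2}$ gives the bound on $\kappa$. ∎

## Appendix C. Proof of Lemma 1

Write $\Delta=K-K_e$ and $C=\operatorname{Tr}((R_x+K_e^\top R_uK_e)G)$. Apply (9) with $K'=K_e$, based first at $K$ and then at $K_*$, and take the trace against $G$. This gives
$$C-\operatorname{Tr}(P_K\Omega_e)=-2\langle E_K,\Delta\rangle_G+\operatorname{Tr}(S_K\Delta G\Delta^\top),\qquad C-\operatorname{Tr}(P_*\Omega_e)=2\varepsilon.$$
Subtracting, and using $S_K\succeq rI$, $P_K\succeq P_*$ and $\Omega_e\succeq\kappa\Omega$,
$$\begin{aligned}2\langle E_K,\Delta\rangle_G+2\varepsilon&=\operatorname{Tr}(S_K\Delta G\Delta^\top)+\operatorname{Tr}((P_K-P_*)\Omega_e)\\&\ge r\|\Delta\|_G^2+2\kappa(J(K)-J_*).\end{aligned}$$
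Since $\langle E_K,D_K\rangle_{\Sigma_K}=\alpha\langle E_K,\Delta\rangle_G$, expanding $\nu_K^2$ proves (4).

Next, $G\succeq\Omega_e\succeq\kappa\Omega\succeq(\kappa/\tau_K)\Sigma_K$. Hence
$$\|D_K\|_{\Sigma_K}^2=\alpha^2\operatorname{Tr}(\Delta G\Sigma_K^{-1}G\Delta^\top)\ge\frac{\alpha^2\kappa}{\tau_K}\|\Delta\|_G^2.$$
Inserting this bound and (11) into (4) proves (5). ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** A global minimiser $K_\alpha^*$ exists by compactness of the sublevel sets, and it is stationary. Put $\lambda=r+\alpha\kappa$, so that $\mu_K\le\omega\lambda$. Let
$$\mathcal N=\{K\in\mathcal K:\nu_K^2<2\alpha\varepsilon\}.$$

*Step 1 (large gradients).* If $K\in\mathcal K\setminus\mathcal N$, then (5) gives
$$2\nu_K^2\ge\nu_K^2+2\alpha\varepsilon\ge\frac{2\mu_K}{\omega}\,(l(K)-J_*).$$
Since $l(K_\alpha^*)\ge J_*$, inequality (7) at $K$ follows from (3).

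If $\alpha\varepsilon=0$, then $\mathcal N$ is empty. Every stationary point then has $J(K)\le l(K)\le J_*$, and equals $K_*$ by (11), so the theorem holds. From now on, let $\alpha\varepsilon>0$. Every stationary point then belongs to $\mathcal N$.

*Step 2 (bounds at small gradients).* For $K\in\mathcal N$, the left side of (4) is below $4\alpha\varepsilon$, and all terms on its right side are non-negative. Hence $J(K)-J_*\le2\varepsilon/\kappa$, which gives $\tau_K\le\tau$. By (4) and (6), also
$$\beta\sqrt\tau\,\max\{\|E_K\|_{\Sigma_K},\|D_K\|_{\Sigma_K}\}\le2\beta\sqrt{\alpha\tau\varepsilon}\le\lambda/8.\tag{14}$$

*Step 3 (a two-point inequality).* Let $K_1,K_2\in\mathcal N$, and put $V=K_2-K_1$, $a=\|V\|_{\Sigma_1}$ and $b=\|V\|_{\Sigma_2}$. The segment between the two gains need not be stabilising. By (10),
$$\begin{aligned}&l(K_2)-l(K_1)-\langle\nabla l(K_1),V\rangle_F\\&\qquad=\tfrac12\operatorname{Tr}(S_1V\Sigma_2V^\top)+\tfrac\alpha2\|V\|_G^2+\operatorname{Tr}(E_1(\Sigma_2-\Sigma_1)V^\top).\end{aligned}$$
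The first term is at least $rb^2/2$. By (12)–(14), the third term is at least $-\frac\lambda8(b^2+ab)$.

For the second term, substitute $F_{K_e}=F_2-B(K_2-K_e)$ into $G=F_{K_e}GF_{K_e}^\top+\Omega_e$, and drop the positive semidefinite term that is quadratic in $K_2-K_e$. Since $\alpha(K_2-K_e)G=D_2\Sigma_2$,
$$\alpha(G-F_2GF_2^\top)\succeq\alpha\kappa\Omega-BD_2\Sigma_2F_2^\top-F_2\Sigma_2D_2^\top B^\top.$$
Applying the order-preserving map $X\mapsto\sum_kF_2^kX(F_2^\top)^k$ yields
$$\alpha G\succeq\alpha\kappa\Sigma_2-T_{22}[D_2]-T_{22}[D_2]^\top.$$
Thus (12) and (14) give $\alpha\|V\|_G^2\ge(\alpha\kappa-\lambda/4)b^2$. Adding the three bounds,
$$l(K_2)-l(K_1)-\langle\nabla l(K_1),V\rangle_F\ge\lambda\Big(\frac{b^2}4-\frac{ab}8\Big).\tag{15}$$

*Step 4 (gradient dominance and uniqueness).* Take $K_1=K\in\mathcal N$ and $K_2=K_\alpha^*$, and put $\delta=l(K)-l(K_\alpha^*)\ge0$. By (3), $|\langle\nabla l(K),V\rangle_F|\le\nu_Ka$. Inequality (15), and the same inequality with the two gains exchanged, give
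$$\delta\le\nu_Ka-\lambda\Big(\frac{b^2}4-\frac{ab}8\Big),\qquad\delta\ge\lambda\Big(\frac{a^2}4-\frac{ab}8\Big).$$
Subtract the second inequality from twice the first. Since $\frac{a^2}4-\frac{3ab}8+\frac{b^2}2\ge\frac{23}{128}a^2\ge\frac{a^2}6$,
$$0\le\delta\le2\nu_Ka-\frac\lambda6a^2\le\frac{6\nu_K^2}\lambda.$$
Together with (3) and $\mu_K\le\omega\lambda$, this proves (7) on $\mathcal N$. If $K$ is stationary, the same display forces $a=0$, so $K=K_\alpha^*$. ∎

**Proof of Corollary 1.** In cases (b) and (c), one of the two terms on the left side of (6) already bounds its right side.

For (a), let $J(K)\le J_*+2\varepsilon/\kappa$ and put $d=\|K-K_*\|_{\Sigma_K}$. By (11), $d^2\le4\varepsilon/(\kappa r)$, so $\beta d\sqrt{\tau_*}\le1/5$. Let $c=\lambda_{\max}(\Sigma_*^{-1}\Sigma_K)$, and choose $v$ with $v^\top\Sigma_*v=1$ and $v^\top\Sigma_Kv=c$. Then $\theta:=v^\top\Omega v$ lies in $[1/\tau_*,1]$, and $v^\top F_*\Sigma_*F_*^\top v=1-\theta$. Writing $F_K=F_*+B(K-K_*)$,
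$$c=\|\Sigma_K^{1/2}F_K^\top v\|_2^2+\theta\le\Big(\sqrt{c(1-\theta)}+\beta d\sqrt\theta\Big)^2+\theta.$$
Expanding, rearranging and dividing by $\theta$ gives
$$c\le2\beta d\sqrt{c/\theta}+\beta^2d^2+1\le\tfrac25\sqrt c+\tfrac{26}{25}.$$
Hence $\sqrt c\le5/4$, and so $\tau\le\frac{25}{16}\tau_*$. Finally,
$$16\beta\sqrt{\alpha\tau\varepsilon}\le20\beta\sqrt{\alpha\tau_*\varepsilon}\le2\sqrt{\alpha\kappa r}\le r+\alpha\kappa.\qquad∎$$

## Appendix E. Proof of Theorem 2

*Step 1 (the bound (8)).* Let $K\in\mathcal K_{\gamma_0}$ and put $\bar s=\|R_u\|_2+2\beta^2\gamma_0$. Since $\operatorname{Tr}(P_K\Omega)\le2\gamma_0$, we have $\|S_K\|_2\le\bar s$, and (1) gives $\tau_K\le\tau_0$. Taking $V=-S_K^{-1}E_K$ in (9) shows that $E_K^\top S_K^{-1}E_K\preceq P_K$. Therefore
$$\beta^2\|E_K\|_{\Sigma_K}^2\le\beta^2\bar s\operatorname{Tr}(P_K\Sigma_K)\le\bar s^2\tau_0.$$
Now let $V$ be arbitrary, and write $T=T_{11}[V]$ with $K_1=K$. By (10), (12) and (13),
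$$\begin{aligned}\nabla^2J(K)[V,V]&=\operatorname{Tr}(S_KV\Sigma_KV^\top)+2\operatorname{Tr}(E_K(T+T^\top)V^\top)\\&\le\bar s(1+4\tau_0)\|V\|_{\Sigma_K}^2\le5\bar s\tau_0^2\|\Omega\|_2\|V\|_F^2.\end{aligned}$$
The penalty adds at most $\alpha\|G\|_2\|V\|_F^2$.

*Step 2 (stability and descent).* Let $K\in\mathcal K_{\gamma_0}$ and $g=\nabla l(K)$. If $g=0$, there is nothing to prove. Otherwise, let $\bar\eta>0$ be the supremum of those $\eta'$ for which the segment from $K$ to $K-\eta'g$ lies in $\mathcal K_{l(K)}$. This sublevel set is a compact subset of the open set $\mathcal K$. Hence $\bar\eta$ is finite and $l(K-\bar\eta g)=l(K)$.

For $0\le\eta'\le\bar\eta$, Taylor's theorem gives
$$l(K-\eta'g)\le l(K)-\eta'(1-L\eta'/2)\|g\|_F^2.$$
Taking $\eta'=\bar\eta$ shows that $\bar\eta\ge2/L$. Taking $\eta'=\eta$ then proves (i) by induction.

*Step 3 (linear rate).* Put $\delta(K)=l(K)-l(K_\alpha^*)$. On $\mathcal K_{\gamma_0}$, Theorem 1 gives $\|\nabla l\|_F^2\ge\mu\delta/6$. By (i),
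$$\delta(K^{t+1})\le(1-\eta\mu/12)\,\delta(K^t)\le e^{-\eta\mu/12}\delta(K^t).$$

*Step 4 (convergence of the gains).* We use the usual path-length argument (Karimi et al., 2016). The gradient flow of $l$ from $K^t$ stays in the compact set $\mathcal K_{\gamma_0}$. Along it, $\delta$ decays exponentially, so the flow converges to the unique minimiser. While $\delta>0$, the quantity $\sqrt\delta$ decreases at rate
$$\frac{\|\nabla l\|_F^2}{2\sqrt\delta}\ge\sqrt{\mu/24}\,\|\nabla l\|_F.$$
The path therefore has length at most $\sqrt{24\delta(K^t)/\mu}$, which completes the proof of (ii). ∎

## Appendix F. Proof of Theorem 3

We have $2\alpha\varepsilon\le2(\alpha\kappa+r/\tau_*)(J_e-J_*)$. Subtracting this from (5) and using (3) gives
$$\|\nabla l(K)\|_F^2\ge2\mu_K\,(l(K)-J_e)\qquad\text{whenever }J(K)\ge J_e.$$
If $J(K^i)\le J_e$ for some $i\le t$, the first claim holds. Otherwise, Theorem 2(i) gives $l(K^{i+1})-J_e\le e^{-\eta\mu}(l(K^i)-J_e)$ for all $i<t$. The first claim then follows from $J\le l$ and $J_e\ge0$.

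Theorem 2(i) also gives $\sum_t\|\nabla l(K^t)\|_F^2<\infty$. The iterates lie in a compact subset of $\mathcal K$, so their accumulation points are stationary. At any stationary point, $D_K=-E_K$, and (4) and (11) yield
$$2\alpha\varepsilon\ge2\|E_K\|_{\Sigma_K}^2+2\alpha\kappa(J(K)-J_*)\ge2\Big(\frac{2r}{\tau_*}+\alpha\kappa\Big)(J(K)-J_*).$$
Since $\varepsilon=\kappa(J_e-J_*)$, this is the stated bound. ∎

## Appendix G. Proofs of Theorem 4 and Proposition 2

Both proofs use the following barrier argument. Let $H$ be a hyperplane of gains, and let $H^+$ be one of its open half-spaces. Suppose that
$$U=\{K\in\mathcal K\cap H^+:\ l(K)<\inf_{\mathcal K\cap H}l\}\neq\varnothing.$$
By compactness, $l$ attains its minimum over $\mathcal K\cap(H^+\cup H)$. The minimiser lies in the open set $U$, so it is a local minimiser of $l$. By Theorem 2(i), an update that starts in $U$ cannot cross $H$ and ends in $U$. Hence $l$ has a trap whenever $H^+$ contains no global minimiser.

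**Proof of Theorem 4.** Multiplying $R_x$, $R_u$ and $\alpha$ by $c>0$ multiplies $l$, $r$ and $\varepsilon$ by $c$. Multiplying $\Omega$ and $G$ by $c$ multiplies $l$ and $\varepsilon$ by $c$, and divides $\beta^2$ by $c$. Neither operation changes $\tau_*$ or $\tau$. It therefore suffices to treat $\alpha=\beta=1$.

*Step 1 (the instance).* Let $p=\sqrt{1-1/s}$, $W_w=I$, $W_z=0$, and
$$A=\operatorname{diag}(p,1),\quad B=\operatorname{diag}(0,1),\quad R_x=(1-p)^2I,\quad R_u=\operatorname{diag}(1,p).$$
The gain $K=\operatorname{diag}(0,p-1)$ has
$$F_K=pI,\quad\Sigma_K=sI,\quad P_K=\operatorname{diag}\big(s(1-p)^2,\,1-p\big),\quad E_K=0,\quad S_K=I.$$
It is therefore $K_*$, and $r=1$, $\tau_*=s$. Put
$$K_e=K_*+\begin{pmatrix}h&\zeta\\0&0\end{pmatrix},\qquad h=\frac{4.1}{ps},$$
where $\zeta>0$ is chosen small below. Then $F_{K_e}=pI$, and we take $G=\Sigma_{K_e}=sI$, so that $\kappa=1$.

Since $p^2\ge0.95$, we have $\varepsilon=\frac s2(h^2+\zeta^2)\le9/s$ for small $\zeta$. Using $2J_*=s(1-p)^2(2+p)$ and $1/(1-p)\le2s$, the bound (1) gives
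$$\tau\le\frac{2J_*+4\varepsilon}{(1-p)^2}\le3s+144s=147s.$$

*Step 2 (the barrier).* Write
$$K-K_*=\begin{pmatrix}y_1&y_2\\d&\phi-p\end{pmatrix},\qquad F_K=\begin{pmatrix}p&0\\d&\phi\end{pmatrix}.$$
The gain is stabilising exactly when $|\phi|<1$. The entries of $\Sigma=\Sigma_K$ are
$$\Sigma_{11}=s,\qquad\Sigma_{12}=\frac{psd}{1-p\phi},\qquad\Sigma_{22}=\frac{1+sd^2+2d\phi\Sigma_{12}}{1-\phi^2}.$$
By (10),
$$\Psi(K):=2(l(K)-J_*)=\|K-K_*\|_\Sigma^2+s\|K-K_e\|_F^2.$$
On the hyperplane $H=\{d=0\}$, the matrix $\Sigma$ is diagonal. Hence $\Psi\ge sy_1^2+s(y_1-h)^2\ge sh^2/2$ there, for every $\zeta$.

On the other hand, at $\zeta=0$, $(y_1,y_2)=(h/2,-d)$ and $\phi=p$,
$$\Psi=\frac{sh^2}2+sd^2(4-hps)+O(d^4)=\frac{sh^2}2-\frac{sd^2}{10}+O(d^4).$$
Fix a small $d>0$ for which this value is below $sh^2/2$. By continuity, it remains so for small $\zeta>0$. Thus $U\neq\varnothing$ for $H^+=\{d>0\}$.

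*Step 3 (no global minimiser in $H^+$).* Fix $(d,\phi)$. The contribution of the second row of $K$ to $\Psi$ is even in $d$. With $y_e=(h,\zeta)^\top$, minimising the contribution of the first row gives
$$\min_y\big\{y^\top\Sigma y+s\|y-y_e\|_2^2\big\}=s\|y_e\|_2^2-s^2\,\frac{h^2(\Sigma_{22}+s)-2h\zeta\Sigma_{12}+2s\zeta^2}{\det(\Sigma+sI)}.$$
Both $\Sigma_{22}$ and the determinant are even in $d$, while $\Sigma_{12}$ is odd and has the sign of $d$. Since $h\zeta>0$, replacing $d>0$ by $-d$ strictly lowers this minimum. Hence $H^+$ contains no global minimiser, and $l$ has a trap. ∎

**Proof of Proposition 2.** Take $W_w=I$, $W_z=0$, $R_u=1$, and
$$A=\begin{pmatrix}0.8&1&0\\0&0.8&1\\0&0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad P=\operatorname{diag}(1,10^2,10^4),\quad R_x=P-A^\top PA.$$
Since $\|P^{1/2}AP^{-1/2}\|_2\le0.9$, we have $R_x\succ0$. At $K=0$, we have $P_K=P$ and $E_K=B^\top PA=0$, so $K_*=0$. With $K_e=0$, the zero gain is the unique global minimiser of $l$ for every $G$ and $\alpha$.

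The pair $(A,B)$ is controllable, so some gain $\bar K$ places all three poles at $-0.8$. With one input, the characteristic polynomial is affine in the gain. At $\bar K/2$, it equals
$$\tfrac12\big[z(z-0.8)^2+(z+0.8)^3\big]=0.8^3\big(y^3+\tfrac12y^2+2y+\tfrac12\big),\qquad z=0.8y.$$
The cubic in $y$ changes sign on $(-0.3,0)$, and its roots have product $-1/2$. Its other two roots therefore have product above $5/3$. Hence $\rho(F_{\bar K/2})^2>0.64\cdot\frac53>1$.

For (i), $G=\Sigma_*$ gives $\kappa=1$ and $\varepsilon=0$, so (6) holds for all $\alpha$. The set $\mathcal K_{\gamma_0}$ contains $0$ and $\bar K$, whose midpoint is not stabilising.

For (ii), choose $\varrho>0$ such that no gain within distance $\varrho$ of $\bar K/2$ is stabilising. Put
$$v=\frac{\bar K^\top}{\|\bar K\|_F},\qquad G=vv^\top+\frac{2\|\bar K\|_F^2}{\varrho^2}(I-vv^\top),\qquad H=\{K:Kv=\tfrac12\|\bar K\|_F\}.$$
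Every stabilising gain in $H$ has a component of norm at least $\varrho$ orthogonal to $v^\top$. Thus $l\ge J_*+\alpha\|\bar K\|_F^2$ on $\mathcal K\cap H$, while $l(\bar K)=J(\bar K)+\frac\alpha2\|\bar K\|_F^2$.

Let $H^+$ be the open half-space containing $\bar K$. It does not contain the global minimiser $0$, and $\bar K\in U$ whenever $\alpha>2(J(\bar K)-J_*)/\|\bar K\|_F^2$. The loss therefore has a trap for all such $\alpha$. ∎
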